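\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\st}{\;|\;}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Efficiency of Convex Set-valued Maps from Normed into Fr\'echet Spaces and a Sharp Chain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heyde and Schrage proved that a map into the upper closed subsets of a space $Z$, preordered by a cone $C$, is efficient at every point of its domain where it is lower continuous, provided that $B-C$ is a neighborhood of the origin for some bounded set $B$. We determine how far this condition, called (BN), can be weakened for convex maps from an infinite-dimensional normed space into a Fr\'echet space. The implication holds on at least one such normed space if and only if it holds on $c_0$, and this happens if and only if $(Z,C)$ satisfies a condition on decreasing sequences of convex sets. We construct a Montel space with a pointed generating cone that satisfies this chain condition but not (BN).

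In contrast, (BN) is necessary on $\ell_1$ if $Z$ is separable, on $\ell_p$, $L_p[0,1]$ and $\mathcal C[0,1]$ if $Z$ satisfies the density condition, and on every infinite-dimensional normed space if $C$ is normal or $Z$ is quasinormable.
\end{abstract}

\section{Introduction}

Convex analysis for set optimization works with functions whose values lie in the lattice $\F(Z,C)$ of upper closed subsets of a space $Z$ preordered by a closed convex cone $C$; see the survey \cite{Survey}. A proper convex scalar function is continuous at a point of its domain exactly when it is bounded above near that point. Heyde and Schrage \cite{HS} investigated what remains of this fact for $\F(Z,C)$-valued functions. The role of continuity is then played by lower continuity, which is enough for their duality formula. The weakest boundedness property they consider is efficiency, a notion of Verona and Verona \cite{VV}: all values near the given point meet one bounded set.

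For convex functions efficiency implies lower continuity (\cite[Theorem 2.6.6]{GRTZ} under an extra assumption, \cite[Proposition 3.8]{HS} in general). The converse is proved in \cite[Proposition 3.9]{HS} under the condition
\[
\text{(BN)}\qquad V\subseteq B-C\ \text{ for some neighborhood $V$ of $0$ and some bounded set $B$,}
\]
which holds if $Z$ is normed or $C$ has interior points. Its necessity is not discussed there. If the space $X$ of variables may depend on $Z$, the map $x\mapsto x+C$ on $X=Z$ shows that (BN) is needed. If $X$ has finite dimension, no condition is needed at all. The purpose of this article is to find out how far (BN) can be weakened when $X$ is a given infinite-dimensional normed space and $Z$ is a Fr\'echet space.

The answer is the following chain condition (DC): there is a neighborhood $V$ of $0$ such that, whenever the members of a decreasing sequence of convex upper closed sets all meet $V$, they all meet one bounded set. If (DC) fails, then \emph{every} infinite-dimensional normed space carries a convex function that is lower continuous but not efficient at a point of its domain. If (DC) holds, then there is no such function on $c_0$, nor on any normed space whose dual embeds into $\ell_1$ (Theorem \ref{thm:main}). So (DC) is the weakest possible replacement for (BN), and $c_0$ is the most favorable infinite-dimensional normed space.

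Condition (DC) is strictly weaker than (BN), and the geometry of $X$ matters. For instance, let $Z$ be a Fr\'echet--Montel space and $C$ a closed subspace. Lower continuity implies efficiency for all convex functions on $c_0$ exactly when $Z/C$ is a reflexive Banach space. On $\ell_2$ it does so exactly when $Z/C$ is finite-dimensional (Corollary \ref{cor:final}). In Theorem \ref{thm:BN} we give several situations in which (BN) cannot be weakened. For normal cones, in particular, it is necessary on every infinite-dimensional normed space.

The closest earlier work that we know is linear. If $C$ is a subspace and $q$ is the quotient map, efficiency of $q^{-1}\circ T$ for a bounded operator $T:X\to Z/C$ means that the image of the unit ball lifts to a bounded subset of $Z$. K\"othe's Montel space with quotient $\ell_1$ \cite[\S 31.5]{Koethe} is the classical example in which bounded sets do not lift, and our Example \ref{ex} is modeled on it; for the lifting problem see Bonet and Dierolf \cite{BD}. The special role of $c_0$ has a linear counterpart in the compactness of all operators from $c_0$ into reflexive spaces. Carioli and Vesel\'y \cite{CV} proved a converse of a different kind for single-valued convex maps into ordered Banach spaces: normality of the cone is necessary for the usual continuity theorems. The use of weak$^*$ null sequences to build convex functions with prescribed defects is familiar from Borwein, Fitzpatrick and Vanderwerff \cite{BFV}. Other borrowed tools are credited where they occur.

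Section \ref{sec:basic} fixes the notation. In Section \ref{sec:cond} we compare (BN) with two weaker conditions and separate them by examples. Section \ref{sec:main} proves that (DC) is the exact limit, and Section \ref{sec:BN} treats the cases in which (BN) is necessary.

\section{Basic concepts and notation}\label{sec:basic}

All spaces are real. Throughout, $X$ is a normed space with closed unit ball $B_X$, and $Z$ is a Fr\'echet space whose topology is generated by seminorms $p_1\le p_2\le\dots$. We write $\V(0)$ for the system of neighborhoods of $0$ in $Z$ and put
\[
V_n=\{z\in Z\st p_n(z)\le 1\},\qquad \norm{z^*}_n=\sup_{z\in V_n}z^*(z)\in[0,\infty]\quad (z^*\in Z^*).
\]
The set $C\ne Z$ is a closed convex cone containing $0$, and
\[
C^-=\{z^*\in Z^*\st z^*\le 0\text{ on }C\},\qquad \F(Z,C)=\{A\subseteq Z\st A=\cl(A+C)\}.
\]
By separation, $C^-\neq\{0\}$, and every nonempty convex $A\in\F(Z,C)$ satisfies
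\begin{equation}\label{eq:sep}
A=\{z\in Z\st z^*(z)\le \sup\nolimits_A z^*\ \text{ for all }z^*\in C^-\}.
\end{equation}
A function $f:X\to\F(Z,C)$ is \emph{convex} if its graph is convex. Its domain is $\dom f=\{x\st f(x)\neq\emptyset\}$.

\begin{definition}
Let $f:X\to\F(Z,C)$ and $x_0\in X$.

(i) $f$ is \emph{lower continuous} at $x_0$ if, given $z_0\in f(x_0)$ and $V\in\V(0)$, the set $f(x)$ meets $z_0+V$ for all $x$ near $x_0$.

(ii) $f$ is \emph{efficient} at $x_0$ if some bounded set meets $f(x)$ for all $x$ near $x_0$.
\end{definition}

\begin{definition}
The pair $(Z,C)$ has \emph{property} $E(X)$ if every convex function $f:X\to\F(Z,C)$ that is lower continuous at a point $x_0\in\dom f$ is efficient at $x_0$.
\end{definition}

\begin{remark}
By \cite[Proposition 3.9]{HS}, (BN) implies $E(X)$ for every $X$. If $\dim X<\infty$, then $E(X)$ always holds. Indeed, $x_0$ is then interior to a simplex in $\dom f$. Choose one point in the value of $f$ at each vertex. The convex hull of these points meets $f(x)$ for all $x$ in the simplex.
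\end{remark}

Lower continuity will always be checked as follows.

\begin{lemma}\label{lem:lc}
Let $f:X\to\F(Z,C)$ be convex. Suppose that for each $n$ there is $\kappa_n>0$ such that $f(x)$ meets $\kappa_nV_n$ for all $x\in B_X$. Then $0\in\dom f$ and $f$ is lower continuous at $0$.
\end{lemma}

\begin{proof}
Let $z_0\in f(0)$ and $\norm{x}\le t<1$ with $t>0$. Take $z\in f(x/t)\cap\kappa_nV_n$. The point $(1-t)z_0+tz$ lies in $f(x)$, and its $p_n$-distance from $z_0$ is at most $t(\kappa_n+p_n(z_0))$.
\end{proof}

We need the Josefson--Nissenzweig theorem \cite{Jos,Nis}: the dual of an infinite-dimensional normed space contains a weak$^*$ null sequence of functionals of norm one.

A sequence in $Z^*$ is \emph{strongly null} if it tends to $0$ uniformly on bounded sets. The space $Z$ satisfies Heinrich's \emph{density condition} if and only if the bounded subsets of its strong dual are metrizable \cite{BB}. This is the case if $Z$ is \emph{Montel}, i.e., if its bounded sets are relatively compact. The space $Z$ is \emph{quasinormable} if for each $m$ there is $n$ such that for each $\varepsilon>0$ there is a bounded set $B$ with $V_n\subseteq B+\varepsilon V_m$. The cone $C$ is \emph{normal} if $\V(0)$ has a base of sets $V$ with $V=(V+C)\cap(V-C)$. In that case $Z^*=C^--C^-$ \cite[V.3.3]{Schaefer}.

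\section{Comparison of conditions on the image space}\label{sec:cond}

\begin{definition}
We consider the following conditions on $(Z,C)$.
\begin{itemize}
\item[(BN)] There are $V\in\V(0)$ and a bounded set $B$ with $V\subseteq B-C$.
\item[(DC)] There is $V\in\V(0)$ such that, for every sequence $A_1\supseteq A_2\supseteq\dots$ of convex sets in $\F(Z,C)$ that all meet $V$, some bounded set meets every $A_j$.
\item[(N)] There is an index $m$ with $\norm{z^*}_m<\infty$ for all $z^*\in C^-$.
\end{itemize}
\end{definition}

Since $\F(Z,C)$ is invariant under multiplication by positive numbers, we may always take $V=V_m$ for some $m$ in (DC).

\begin{proposition}\label{prop:impl}
(BN) implies (DC). If (DC) holds with $V=V_m$, then (N) holds with index $m$.
\end{proposition}

\begin{proof}
Let $V\subseteq B-C$ and $A\in\F(Z,C)$. If $v=b-c\in A\cap V$ with $b\in B$ and $c\in C$, then $b=v+c\in A\cap B$. This proves the first claim. If $z^*\in C^-$ and $\norm{z^*}_m=\infty$, then the half-spaces $A_j=\{z\st z^*(z)\le -j\}$ belong to $\F(Z,C)$ and meet $V_m$, but no bounded set meets all of them.
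\end{proof}

Whenever (N) holds with index $m$, we use the following notation. The Banach space $W$ is the completion of $(Z/\ker p_m,\,p_m)$, and $\pi:Z\to W$ is the canonical map. We identify $W^*$ with $\{z^*\in Z^*\st \norm{z^*}_m<\infty\}$, so that $C^-\subseteq W^*$. For $z\in Z$ and $w\in W$ we write
\[
z\succeq w\quad:\Leftrightarrow\quad z^*(z)\le z^*(w)\ \text{ for all }z^*\in C^-.
\]
This relation is preserved by sums and positive multiples. By \eqref{eq:sep}, $z\succeq\pi v$ is equivalent to $z\in v+C$. The next lemma is an open mapping argument that allows us to return from $W$ to $Z$.

\begin{lemma}\label{lem:lift}
Let (N) hold with index $m$.

(i) For each $n$ there is $\gamma_n>0$ such that every $w\in W$ admits $z\in Z$ with $z\succeq w$ and $p_n(z)\le\gamma_n\norm{w}$.

(ii) For every convergent sequence $(w_k)$ in $W$ there is a bounded sequence $(d_k)$ in $Z$ with $d_k\succeq w_k$.
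\end{lemma}

\begin{proof}
(i) We first find $c_n>0$ with
\begin{equation}\label{eq:equiv}
\norm{z^*}_m\le c_n\norm{z^*}_n\quad\text{for all }z^*\in C^-.
\end{equation}
The set $K=\{z^*\in C^-\st\norm{z^*}_n\le1\}$ is convex and weak$^*$ compact, and it is covered by the weak$^*$ closed sets $\{\norm{\cdot}_m\le k\}$, $k\in\N$. By Baire's theorem there are $k\in\N$, $z_0^*\in K$ and a weak$^*$ neighborhood $O$ of $0$ such that $\norm{\cdot}_m\le k$ on $K\cap(z_0^*+O)$. Choose $t\in(0,1)$ with $t(K-z_0^*)\subseteq O$. For $z^*\in K$ we get $\norm{(1-t)z_0^*+tz^*}_m\le k$, hence $\norm{z^*}_m\le 2k/t$. This gives \eqref{eq:equiv}.

Next let $\delta>0$ and $v\in\delta V_m$. We claim that $v+C$ meets the open set $\{p_n<2c_n\delta\}$. Otherwise separation yields $z^*\ne0$ with $\sup_{v+C}z^*\le-2c_n\delta\norm{z^*}_n$. Then $z^*\in C^-$, $0<\norm{z^*}_n<\infty$ and
\[
2c_n\delta\norm{z^*}_n\le -z^*(v)\le\delta\norm{z^*}_m\le c_n\delta\norm{z^*}_n,
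\]
which is impossible.

Now let $w\neq0$. As $\pi(Z)$ is dense, we can write $w=\sum_{k\ge0}\pi v_k$ with $p_m(v_0)\le2\norm{w}$ and $p_m(v_k)\le 2^{-k}\norm{w}/c_{n+k}$ for $k\ge1$. By the claim there are $z_k\in v_k+C$ with $p_n(z_0)\le4c_n\norm{w}$ and $p_{n+k}(z_k)\le2^{1-k}\norm{w}$ for $k\ge1$. The series $z=\sum_{k\ge 0} z_k$ converges in $Z$, and we have $z\succeq w$ and $p_n(z)\le(4c_n+2)\norm{w}$. For $w=0$ take $z=0$.

(ii) Let $w_k\to w$. Choose $n(k)\to\infty$ so slowly that $\gamma_{n(k)}\norm{w_k-w}$ stays bounded. By (i) there are $d\succeq w$ and $e_k\succeq w_k-w$ with $\sup_kp_{n(k)}(e_k)<\infty$. Then $(e_k)$ is bounded in $Z$, and we put $d_k=d+e_k$.
\end{proof}

We turn to partial converses of Proposition \ref{prop:impl}.

\begin{proposition}\label{prop:refl}
If (N) holds with index $m$ and $W$ is reflexive, then (DC) holds.
\end{proposition}

\begin{proof}
Let $(A_j)$ be a decreasing sequence of convex sets in $\F(Z,C)$, and let $v_j\in A_j\cap V_m$. Take a weak cluster point $w$ of $(\pi v_j)$ and some $z\succeq w$. Then $z^*(z)\le z^*(w)\le\sup_{A_j}z^*$ for all $j$ and all $z^*\in C^-$. By \eqref{eq:sep}, $z$ belongs to every $A_j$.
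\end{proof}

\begin{lemma}\label{lem:iter}
If (N) holds with index $m$ and $V_m\subseteq B-C+\frac12V_m$ for a bounded set $B$, then (BN) holds.
\end{lemma}

\begin{proof}
We may assume that $B$ is closed and convex. Given $v\in V_m$, iteration gives $b_k\in B$, $c_k\in C$ and $v_k\in V_m$ with
\[
v=\sum_{k=0}^{l-1}2^{-k}(b_k-c_k)+2^{-l}v_l\quad\text{for all }l\ge 1.
\]
Put $b=\sum_{k\ge0}2^{-k}b_k\in2B$. For $z^*\in C^-$ we have $z^*(2^{-l}v_l)\to0$ by (N), so $z^*(b)\le z^*(v)$. Hence $b\in v+C$, and $V_m\subseteq2B-C$.
\end{proof}

\begin{proposition}\label{prop:normal}
If $C$ is normal or $Z$ is quasinormable, then (N) implies (BN).
\end{proposition}

\begin{proof}
Let (N) hold with index $m$. If $C$ is normal, then every element of $Z^*=C^--C^-$ is bounded on $V_m$. So $V_m$ is bounded and (BN) holds with $B=V_m$.

If $Z$ is quasinormable, choose $n$ for $m$ as in the definition, and a bounded set $B$ with $\gamma_nV_n\subseteq B+\frac12V_m$. Lemma \ref{lem:lift} gives $V_m\subseteq\gamma_nV_n-C$, and Lemma \ref{lem:iter} applies.
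\end{proof}

In general neither implication in (BN) $\Rightarrow$ (DC) $\Rightarrow$ (N) can be reversed.

\begin{example}\label{ex}
For $n,i,j\in\N$ let $a_n(i,j)=i^{\,n}j^{\max\{n-i,0\}}$. Let $Y$ be the Fr\'echet space of all real double sequences $y=(y_{ij})$ for which all the norms
\[
q_n(y)=\Big(\sum_{i,j}a_n(i,j)^2y_{ij}^2\Big)^{1/2}
\]
are finite. Define $Q:Y\to\ell_2$ by $(Qy)_j=\sum_iy_{ij}$. Since $a_1(i,j)=i$, the Cauchy--Schwarz inequality gives $\norm{Qy}_2\le2q_1(y)$. Put
\[
Z_0=\R\times Y,\qquad C_0=\{(t,y)\st q_1(y)\le t,\ (Qy)_j\ge0\text{ for all }j\},
\]
with $p_n(t,y)=(t^2+q_n(y)^2)^{1/2}$. The following lemma shows that $(Z_0,C_0)$ satisfies (DC) but not (BN).
\end{example}

\begin{lemma}\label{lem:ex}
The space $Z_0$ is Montel. The closed convex cone $C_0$ is pointed and generating. The pair $(Z_0,C_0)$ satisfies (DC) and violates (BN).
\end{lemma}

\begin{proof}
Fix $n$ and $I$, and let $l=\max\{n,I\}$. For $i>I$ we have $a_n(i,j)\le a_{n+1}(i,j)/I$. For $i\le I$ and $j>J$ we have $a_n(i,j)\le a_{l+1}(i,j)/J$. Taking first $I$ and then $J$ large, we see that a bounded subset of $Y$ is uniformly $q_n$-close to a bounded set of finite dimension. So $Y$ and $Z_0$ are Montel.

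We claim that for each $n$ there is $M_n$ such that
\begin{equation}\label{eq:Q}
\forall h\in\ell_2\ \exists y\in Y:\quad Qy=h,\quad q_n(y)\le M_n\norm{h}_2 .
\end{equation}
Split $\N$ into consecutive finite intervals $I_0,I_1,\dots$ such that the restriction of $h$ to $I_k$ has norm at most $2^{-k}\norm{h}_2$. Put $y_{n+k,j}=h_j$ for $j\in I_k$, and let all other entries be $0$. Each row of $y$ is finitely supported, and $a_l(i,j)=i^{\,l}$ for $i\ge l$. Hence $q_l(y)<\infty$ for every $l$, and \eqref{eq:Q} holds with $M_n^2=\sum_{k\ge0}(n+k)^{2n}4^{-k}$.

The cone is pointed because $q_1$ is a norm. Given $(t,y)$, choose $y'$ with $Qy'=|Qy|$ coordinatewise. For large $s$, both $(s+t,y+y')$ and $(s,y')$ lie in $C_0$. So the cone is generating.

Let $z^*\in C_0^-$ and choose $n$ with $\norm{z^*}_n<\infty$. For $v=(t,y)\in V_1$ take $y'$ with $Qy'=Qy$ and $q_n(y')\le2M_n$. The point $z=(t+q_1(y'-y),y')$ lies in $v+C_0$, and $p_n(z)\le2+4M_n$. Therefore $-z^*(v)\le-z^*(z)\le(2+4M_n)\norm{z^*}_n$. Thus (N) holds with index $1$. The space $W$ is a Hilbert space, so (DC) follows from Proposition \ref{prop:refl}.

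The functionals $z_j^*(t,y)=-(Qy)_j$ belong to $C_0^-$. They are equicontinuous and tend to $0$ pointwise, so they are strongly null because $Z_0$ is Montel. Testing with the unit vector at position $(n,j)$ gives $\norm{z_j^*}_n\ge n^{-n}$. An inclusion $\varepsilon V_n\subseteq B-C_0$ with $B$ bounded would imply $\varepsilon n^{-n}\le\sup_B|z_j^*|$ for all $j$. Hence (BN) fails.
\end{proof}

For subspaces of Montel spaces all three conditions have a familiar meaning.

\begin{proposition}\label{prop:sub}
Let $Z$ be Montel and let $C$ be a closed subspace. Then (N) holds iff $Z/C$ is a Banach space, (DC) holds iff $Z/C$ is a reflexive Banach space, and (BN) holds iff $\dim Z/C<\infty$.
\end{proposition}

\begin{proof}
Let $q$ be the quotient map. We have $C^-=(Z/C)^*$, and the convex members of $\F(Z,C)$ are the preimages of the closed convex subsets of $Z/C$. Condition (N) says that some $q(V_m)$ is weakly bounded, i.e., that $Z/C$ is normable. Condition (BN) says that $q(B)$ is a neighborhood of $0$ for some compact $B$, which happens exactly in finite dimensions.

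A decreasing sequence of closed subsets of $Z$ is met by one bounded set iff it has a common point. So (DC) says that $Z/C$ is a Banach space in which every decreasing sequence of nonempty bounded closed convex sets has a common point. By \v{S}mulian's theorem \cite[V.6.2]{DS}, this is reflexivity.
\end{proof}

In particular, K\"othe's Montel space with quotient $\ell_1$ \cite[\S 31.5]{Koethe} gives a pair that satisfies (N) but not (DC).

\section{The weakest condition for efficiency}\label{sec:main}

We first show, by two constructions, that $E(X)$ forces (DC) on every infinite-dimensional $X$. The first one adapts the interpolation argument of Eidelheit \cite{Eid}.

\begin{proposition}\label{prop:N}
If $\dim X=\infty$ and $(Z,C)$ has property $E(X)$, then (N) holds.
\end{proposition}

\begin{proof}
Assume that (N) fails. Choose $u_0\in C^-$ and $e\in Z$ with $u_0(e)=-1$. After passing to a subsequence of the seminorms, we find $u_1,u_2,\ldots\in C^-$ with
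\[
\norm{u_{n-1}}_n<\infty,\qquad\norm{u_n}_n=\infty,\qquad|u_n(e)|\le\tfrac12\qquad(n\ge1).
\]
Let $L_n=\bigcap_{k<n}\ker u_k$. The functional $u_n$ is unbounded on $L_n\cap V_n$. Otherwise its restriction to $L_n$ would have a $p_n$-continuous extension, and this extension would differ from $u_n$ by a linear combination of the $p_n$-continuous functionals $u_0,\dots,u_{n-1}$. Hence
\begin{equation}\label{eq:onto}
u_n(L_n\cap2^{-n}V_n)=\R .
\end{equation}
Let $(x_i^*)$ be a weak$^*$ null sequence of norm one functionals on $X$, and define
\[
f(x)=\Big\{z\in Z\;\Big|\; u_0(z)+\frac1i\,u_n(z)+n\,x_i^*(x)\le0\ \text{ for all }i,n\ge1\Big\}.
\]
This is a convex function from $X$ to $\F(Z,C)$.

Fix $x\in B_X$ and $l\ge1$. Since $x_i^*(x)\to0$, for each $n>l$ there is $t_n\ge0$ with $n\,x_i^*(x)\le2l+t_n/i$ for all $i$. By \eqref{eq:onto} we can successively choose $y_n\in L_n\cap2^{-n}V_n$, $n>l$, such that
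\[
u_n(2le+y_{l+1}+\dots+y_n)=-t_n .
\]
The series $z=2le+\sum_{n>l}y_n$ converges. We have $u_0(z)=-2l$, $|u_n(z)|\le l$ for $1\le n\le l$, and $u_n(z)=-t_n$ for $n>l$. Consequently $z\in f(x)$. Moreover $p_l(z)\le2l\,p_l(e)+1$. By Lemma \ref{lem:lc}, $f$ is lower continuous at $0\in\dom f$.

If a bounded set $B$ meets $f(x)$ for all $\norm{x}\le r$, then
\[
nr\le\sup\nolimits_B|u_0|+\frac1i\sup\nolimits_B|u_n|\quad\text{for all }i,n\ge 1.
\]
Letting first $i$ and then $n$ tend to infinity, we get $r\le 0$. So $f$ is not efficient at $0$, and $E(X)$ fails.
\end{proof}

\begin{proposition}\label{prop:DC}
If $\dim X=\infty$ and $(Z,C)$ has property $E(X)$, then (DC) holds.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:N}, (N) holds with some index $m$. Let $(A_j)$ be a decreasing sequence of convex sets in $\F(Z,C)$, and let $v_j\in A_j\cap V_m$. Define $T:\ell_1\to W$ by $T\lambda=\sum_i\lambda_i\pi v_i$, so that $\norm{T}\le1$. With $(x_i^*)$ as in the previous proof, put $\tau_j(x)=\sup_{i\ge j}|x_i^*(x)|$ and
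\begin{align*}
\Lambda(x)&=\Big\{\lambda\in\ell_1\;\Big|\;\lambda\ge0,\ \sum_i\lambda_i\le1,\ \sum_{i\ge j}\lambda_i\ge\tau_j(x)\text{ for all }j\Big\},\\
f(x)&=\cl\{z\in Z\st z\succeq T\lambda\text{ for some }\lambda\in\Lambda(x)\}.
\end{align*}
Each $\tau_j$ is convex, so $f$ is a convex function from $X$ to $\F(Z,C)$. For $x\in B_X$ the numbers $\tau_j(x)\le1$ decrease to $0$. Hence $(\tau_j(x)-\tau_{j+1}(x))_j\in\Lambda(x)$, and $f(x)$ meets $\gamma_nV_n$ by Lemma \ref{lem:lift}. By Lemma \ref{lem:lc}, $f$ is lower continuous at $0\in\dom f$.

Property $E(X)$ now gives $r>0$ and a bounded set $B$ that meets $f(x)$ whenever $\norm{x}\le2r$. Choose $x_j$ with $\norm{x_j}\le2r$ and $x_j^*(x_j)\ge r$. Approximating a point of $B\cap f(x_j)$ within $V_j$, we obtain a bounded sequence $(b_j)$ and $\lambda^j\in\Lambda(x_j)$ with
\[
b_j\succeq T\lambda^j,\qquad\sum_{i\ge j}\lambda^j_i\ge r .
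\]
A subsequence of $(\lambda^j)$ converges coordinatewise to some $\mu\in\ell_1$. So there are indices $j(k)\ge k$ with $\sum_{i<k}|\lambda_i^{j(k)}-\mu_i|\le1/k$. The points
\[
w_k=\sum_{i<k}\lambda_i^{j(k)}\pi v_i
\]
converge to $T\mu$ in $W$. By Lemma \ref{lem:lift} (ii) there is a bounded sequence $d_k\succeq-w_k$. Put $s_k=\sum_{i\ge k}\lambda_i^{j(k)}\ge r$. Then the sequence $a_k=(b_{j(k)}+d_k)/s_k$ is bounded, and
\[
a_k\succeq\frac1{s_k}\sum_{i\ge k}\lambda_i^{j(k)}\pi v_i .
\]
As $v_i\in A_k$ for $i\ge k$, we get $z^*(a_k)\le\sup_{A_k}z^*$ for all $z^*\in C^-$. By \eqref{eq:sep}, $a_k\in A_k$ for every $k$.
\end{proof}

For the converse, (DC) will supply one bounded set for each sequence of signs. The difficulty is to replace these uncountably many sets by a single one. We do this by a category argument, which rests on the following standard facts: the Jankov--von Neumann uniformization theorem, the Baire property of analytic sets, and the generic continuity of Baire measurable maps \cite[Theorems 18.1, 21.6 and 8.38]{Kechris}. Together they say:
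\begin{quote}
If $\Omega$ and $P$ are Polish spaces and a closed set $R\subseteq\Omega\times P$ projects onto $\Omega$, then there is a map $\Omega\to P$ with graph in $R$ whose restriction to some dense $G_\delta$ subset of $\Omega$ is continuous.
\end{quote}
The choice of intervals in Step 2 below is the usual description of comeager subsets of the Cantor space \cite[Theorem 2.2.4]{BJ}.

\begin{proposition}\label{prop:suff}
If $X^*$ is isomorphic to a subspace of $\ell_1$ and (DC) holds, then $(Z,C)$ has property $E(X)$.
\end{proposition}

\begin{proof}
We may assume that $X\ne\{0\}$ and that (DC) holds with $V=V_m$. Then (N) holds with index $m$. Let $f$ be convex and lower continuous at $x_0\in\dom f$. After translations in $X$ and $Z$ and a dilation of $X$, we have $x_0=0$ and
\begin{equation}\label{eq:meet}
f(x)\cap V_m\ne\emptyset\quad\text{for all }x\in B_X.
\end{equation}
Fix a linear map $J:X^*\to\ell_1$ and $\rho\in(0,\frac13]$ with $3\rho\norm{x^*}\le\norm{Jx^*}_1\le\norm{x^*}$. The spaces $X^*$ and $X$ are separable, and $B_{X^{**}}$ is weak$^*$ metrizable. Let $\Omega=\{-1,1\}^\N\subseteq\ell_\infty$ carry the product topology. Then $J^*$ maps $\Omega$ weak$^*$ continuously into $B_{X^{**}}$.

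For $\alpha\in\N^\N$ and $n\in\N$ put
\begin{align*}
U_{\alpha,n}&=\{z\in Z\st p_k(z)<\alpha_k\text{ for }k=1,\dots,n\},\\
D_{\alpha,n}&=\{x\in B_X\st f(x)\cap U_{\alpha,n}\ne\emptyset\},
\end{align*}
and let $H_{\alpha,n}$ be the weak$^*$ closure of $D_{\alpha,n}$ in $X^{**}$. These sets are convex, depend only on $\alpha_1,\dots,\alpha_n$, and increase with $\alpha$. In particular,
\[
R=\{(\xi,\alpha)\in\Omega\times\N^\N\st J^*\xi\in H_{\alpha,n}\text{ for all }n\}
\]
is closed.

\smallskip
\emph{Step 1: $R$ projects onto $\Omega$.}
Let $\xi\in\Omega$. By Goldstine's theorem there are $x_i\in B_X$ converging weak$^*$ to $J^*\xi$. The convex sets
\[
A_j=\cl\co\bigcup_{i\ge j}f(x_i)\in\F(Z,C)
\]
decrease and meet $V_m$. By (DC) a bounded set $B$ meets all of them. Choose $\alpha$ with $\alpha_k>\sup_Bp_k$ for all $k$, and fix $n$. The open set $U_{\alpha,n}$ contains $B$, so it meets $\co\bigcup_{i\ge j}f(x_i)$. Since $f$ is convex, $D_{\alpha,n}$ contains a point of $\co\{x_i\st i\ge j\}$. As $j\to\infty$, these points converge weak$^*$ to $J^*\xi$. Hence $(\xi,\alpha)\in R$.

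\smallskip
\emph{Step 2: there is $\beta\in\N^\N$ with $\rho B_X\subseteq\cl D_{\beta,n}$ for all $n$.}
Choose a map $\xi\mapsto\alpha(\xi)$ with graph in $R$ whose restriction to $G=\bigcap_kO_k$ is continuous, where $O_1\supseteq O_2\supseteq\dots$ are dense open subsets of $\Omega$.

There are $\eta\in\Omega$ and a partition of $\N$ into consecutive finite intervals $I_1,I_2,\dots$ such that every $\xi$ that agrees with $\eta$ on $I_k$ lies in $O_k$. Indeed, suppose that $I_1,\dots,I_{k-1}$ are chosen. Start with a nonempty finite word $t$ of signs and run through the finitely many sign patterns $s$ on $I_1\cup\dots\cup I_{k-1}$. For each $s$, lengthen $t$ until all sequences beginning with $s$ followed by $t$ lie in $O_k$. The final word defines $I_k$ and $\eta|_{I_k}$.

Let $\Omega_0$ be the set of all $\xi$ that agree with $\eta$ on every $I_k$ with $k$ even. Define $\Omega_1$ in the same way with $k$ odd. Both are compact subsets of $G$, so each coordinate of $\alpha(\cdot)$ is bounded on them. Thus there is $\beta\in\N^\N$ with $\alpha(\xi)\le\beta$ coordinatewise for all $\xi\in\Omega_0\cup\Omega_1\cup\{-\eta\}$.

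Every $\xi\in\Omega$ can be written as
\[
\xi=\xi_0+\xi_1+(-\eta),
\]
where $\xi_0\in\Omega_0$ agrees with $\xi$ on the odd intervals and $\xi_1\in\Omega_1$ agrees with $\xi$ on the even ones. By convexity, $\frac13J^*\xi\in H_{\beta,n}$ for all $\xi\in\Omega$ and all $n$. Therefore
\[
\sup_{x\in D_{\beta,n}}x^*(x)\ge\frac13\sup_{\xi\in\Omega}\langle\xi,Jx^*\rangle=\frac13\norm{Jx^*}_1\ge\rho\norm{x^*}\quad\text{for all }x^*\in X^*,
\]
and the assertion follows by separation.

\smallskip
\emph{Step 3: $f$ is efficient at $0$.}
By Step 2 and the separability of $X$, there are $x_n\in D_{\beta,n}$ such that the closure of $\{x_n\st n\in\N\}$ contains $\rho B_X$. Pick $z_n\in f(x_n)\cap U_{\beta,n}$. Since $p_k(z_n)<\beta_k$ for $n\ge k$, the set $B=\cl\co\{z_n\st n\in\N\}$ is bounded.

Let $\norm{x}\le\rho/2$ and $y_0=x$. Choose $n_1,n_2,\dots$ successively so that $y_k=2y_{k-1}-x_{n_k}$ satisfies $\norm{y_k}\le\rho/2$. By \eqref{eq:meet} there are $v_k\in f(y_k)\cap V_m$. For each $l$, convexity gives
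\[
x=\sum_{k=1}^l2^{-k}x_{n_k}+2^{-l}y_l,\qquad\sum_{k=1}^l2^{-k}z_{n_k}+2^{-l}v_l\in f(x).
\]
Put $z=\sum_{k\ge1}2^{-k}z_{n_k}\in B$. For $z^*\in C^-$ we have $z^*(2^{-l}v_l)\to0$ by (N), so $z^*(z)\le\sup_{f(x)}z^*$. By \eqref{eq:sep}, $z\in f(x)\cap B$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For a Fr\'echet space $Z$ and a closed convex cone $C\ne Z$, the following are equivalent.

(i) $(Z,C)$ satisfies (DC).

(ii) $E(X)$ holds for every normed space $X$ whose dual is isomorphic to a subspace of $\ell_1$.

(iii) $E(c_0)$ holds.

(iv) $E(X)$ holds for at least one infinite-dimensional normed space $X$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:suff} gives (i) $\Rightarrow$ (ii). The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are clear. Proposition \ref{prop:DC} gives (iv) $\Rightarrow$ (i).
\end{proof}

\begin{remark}
The pair $(Z_0,C_0)$ of Example \ref{ex} has property $E(c_0)$ although (BN) fails. It does not have property $E(\ell_2)$. Indeed, the convex function
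\[
f(h)=\{(t,y)\in Z_0\st (Qy)_j\ge h_j\text{ for all }j\},\qquad h\in\ell_2,
\]
is lower continuous at $0$ by \eqref{eq:Q} and Lemma \ref{lem:lc}. It is not efficient there, because $(Qy)_j\to0$ uniformly on bounded sets.
\end{remark}

\section{Cases in which (BN) cannot be weakened}\label{sec:BN}

The behavior of $\ell_2$ in the last remark is shared by a large class of spaces. What matters is that the unit ball has infinitely many deep slices with bounded overlap.

\begin{definition}
The space $X$ has \emph{property (S)} if for every $\theta\in(0,1)$ there are $N\in\N$ and a sequence $(x_i^*)_{i\in\N}$ of norm one functionals such that each $x\in B_X$ satisfies $x_i^*(x)>\theta$ for at most $N$ indices $i$.
\end{definition}

\begin{remark}\label{rem:S}
A space with (S) is infinite-dimensional. A Banach space has (S) if it admits a bounded linear surjection $T$ onto some $\ell_p$, $1\le p<\infty$; take the functionals $x\mapsto(Tx)_i$ and normalize them. This covers infinite-dimensional Hilbert spaces, $\ell_p$ and $L_p[0,1]$ for $1\le p<\infty$. It also covers every Banach space containing $\ell_1$, since a surjection from $\ell_1$ onto $\ell_2$ is $2$-summing and therefore extends to the whole space \cite{DJT}. In particular, $\ell_\infty$, $L_\infty[0,1]$ and the space $\mathcal C(K)$ of continuous functions on an uncountable compact metric space $K$ have (S).
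\end{remark}

The following lemma is a variant of the selection of weak$^*$ basic sequences by Johnson and Rosenthal \cite{JR}.

\begin{lemma}\label{lem:interp}
Let $W$ be a Banach space. Every weak$^*$ null sequence of norm one elements of $W^*$ has a subsequence $(z_j^*)$ such that for each $\xi\in\ell_1$ there is $w\in W$ with $\norm{w}\le6\norm{\xi}_1$ and $z_j^*(w)=\xi_j$ for all $j$.
\end{lemma}

\begin{proof}
Let $(u_i)$ be the given sequence, and let $F\subseteq W^*$ be a finite-dimensional subspace. Then $\liminf_i\dist(u_i,F)\ge\frac12$. Otherwise there would be $d<\frac12$ and $y^*\in F$ with $\norm{u_i-y^*}\le d$ for infinitely many $i$. Passing to the weak$^*$ limit would give $\norm{y^*}\le d$, and then $1\le2d$.

The number $\dist(u_i,F)$ is the norm of $u_i$ on the common kernel of $F$. So we can choose recursively a subsequence $(z_k^*)$ and points $w_k\in W$ with $\norm{w_k}\le3$ and
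\[
z_j^*(w_k)=0\quad(j<k),\qquad z_k^*(w_k)=1,\qquad|z_j^*(w_k)|\le2^{-j}\quad(j>k).
\]
The operator $S\lambda=\big(z_j^*(\sum_k\lambda_kw_k)\big)_j$ on $\ell_1$ has distance at most $\frac12$ from the identity. Hence $\norm{S^{-1}}\le2$, and $w=\sum_k(S^{-1}\xi)_kw_k$ has the required properties.
\end{proof}

\begin{proposition}\label{prop:S}
Let $X$ have property (S) and let (N) hold with index $m$. If $C^-$ contains a strongly null sequence $(z_j^*)$ with $\norm{z_j^*}_m=1$, then $E(X)$ fails.
\end{proposition}

\begin{proof}
The sequence is weak$^*$ null in $W^*$, because it is bounded and tends to $0$ on the dense subspace $\pi(Z)$. Pass to a subsequence as in Lemma \ref{lem:interp} and relabel it as $(z^*_{k,i})$ with $k\ge2$ and $i\ge1$. For $k\ge2$ let $N_k$ and $(x^*_{k,i})_i$ be given by (S) with $\theta=1/k$. The convex functions
\[
g_{k,i}(x)=\frac{2^{-k}}{N_k}\max\Big\{x^*_{k,i}(x)-\frac1k,\,0\Big\}
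\]
satisfy $\sum_{k,i}g_{k,i}(x)\le1$ for $x\in B_X$. Define a convex function $f:X\to\F(Z,C)$ by
\[
f(x)=\{z\in Z\st z^*_{k,i}(z)+g_{k,i}(x)\le0\text{ for all }k,i\}.
\]
For $x\in B_X$ there is $w\in W$ with $\norm{w}\le6$ and $z^*_{k,i}(w)=-g_{k,i}(x)$ for all $k,i$. Every $z\succeq w$ lies in $f(x)$, so $f(x)$ meets $6\gamma_nV_n$ by Lemma \ref{lem:lift}. Thus $f$ is lower continuous at $0\in\dom f$ by Lemma \ref{lem:lc}.

Suppose that a bounded set $B$ meets $f(x)$ for all $\norm{x}\le r$, where $r>0$. Fix $k\ge 2$ with $1/k<r$. Then
\[
\sup\nolimits_B|z^*_{k,i}|\ge\frac{2^{-k}}{N_k}\Big(r-\frac1k\Big)>0\quad\text{for all }i,
\]
although $(z^*_{k,i})_i$ is strongly null. So $f$ is not efficient at $0$.
\end{proof}

\begin{theorem}\label{thm:BN}
Let $Z$ be a Fr\'echet space and $C\neq Z$ a closed convex cone. Then (BN) holds if and only if $E(X)$ holds for all normed spaces $X$. Moreover, (BN) is equivalent to $E(X)$ for a single normed space $X$ in each of the following cases.

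(i) $Z$ is separable and $X=\ell_1$.

(ii) $Z$ satisfies the density condition and $X$ has property (S).

(iii) $Z$ is quasinormable or $C$ is normal, and $\dim X=\infty$.
\end{theorem}

\begin{proof}
Sufficiency of (BN) is \cite[Proposition 3.9]{HS}. In each converse statement, $E(X)$ is assumed for some infinite-dimensional $X$. So (N) holds with some index $m$ by Proposition \ref{prop:N}.

The convex function $f(w)=\{z\in Z\st z\succeq w\}$ on $W$ is lower continuous at $0$ by Lemmas \ref{lem:lift} and \ref{lem:lc}. If a bounded set $B$ meets $f(w)$ for all $\norm{w}\le r$, then it meets $f(\pi v)=v+C$ for all $v\in rV_m$. This means $rV_m\subseteq B-C$. Thus $E(W)$ implies (BN), which proves the first assertion.

(i) The space $W$ is separable, so there is a bounded linear surjection $T:\ell_1\to W$. The convex function $f\circ T$ is lower continuous at $0$, hence efficient at $0$. As $T$ is open, $f$ is efficient at $0$, and (BN) follows as above.

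(ii) The set $\Sigma=\{z^*\in C^-\st\norm{z^*}_m=1\}$ is bounded in the strong dual, so $\Sigma\cup\{0\}$ is metrizable. By Proposition \ref{prop:S}, $\Sigma$ contains no strongly null sequence. Therefore $0$ is not in its strong closure. Hence there is an absolutely convex bounded set $B$ with
\[
\norm{z^*}_m\le\sup\nolimits_Bz^*\quad\text{for all }z^*\in C^-.
\]
If some $v\in V_m$ were outside $\cl(B-C)$, separation would give $z^*\in C^-$ with $z^*(v)<-\sup_Bz^*\le-\norm{z^*}_m$, which is impossible. So $V_m\subseteq\cl(B-C)\subseteq B-C+\frac12V_m$, and Lemma \ref{lem:iter} yields (BN).

(iii) This follows from Proposition \ref{prop:normal}.
\end{proof}

For a fixed infinite-dimensional normed space $X$, the results can be collected in one line:
\[
\text{(BN)}\ \Longrightarrow\ E(X)\ \Longrightarrow\ E(c_0)\ \Longleftrightarrow\ \text{(DC)}\ \Longrightarrow\ \text{(N)}.
\]
The first arrow is reversible in the cases of Theorem \ref{thm:BN}. The second is reversible if $X^*$ embeds into $\ell_1$. All five properties coincide if $C$ is normal or $Z$ is quasinormable. For Montel spaces we obtain the following.

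\begin{corollary}\label{cor:final}
Let $Z$ be a Fr\'echet--Montel space.

(i) Let $K$ be an infinite compact metric space. Then $E(\mathcal C(K))$ is equivalent to (DC) if $K$ is countable, and to (BN) if $K$ is uncountable.

(ii) Let $C$ be a closed subspace and $1\le p\le\infty$. Then $E(c_0)$ holds iff $Z/C$ is a reflexive Banach space, and $E(\ell_p)$ holds iff $\dim Z/C<\infty$.
\end{corollary}

\begin{proof}
For countable $K$ the dual of $\mathcal C(K)$ is $\ell_1$. Now combine Theorem \ref{thm:main}, Theorem \ref{thm:BN} (ii), Remark \ref{rem:S} and Proposition \ref{prop:sub}.
\end{proof}

\begin{remark}
Two questions remain. We do not know whether the density condition in Theorem \ref{thm:BN} (ii) can be replaced by separability. Also, if an infinite-dimensional $X$ lacks (S) and $X^*$ does not embed into $\ell_1$, our results in general only place $E(X)$ between (BN) and (DC).
\end{remark}

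\end{document}
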